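# Paths of decay for infinite networks via finite quotients of the gain operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Paths of decay are used to assemble ISS Lyapunov functions for infinite networks. Kawan and Zamani obtained such a path from a Lipschitz selection of a family of fixed point sets. We replace their hypotheses by an exact static criterion. Consider a continuous monotone operator on $\ell_\infty^+$ that fixes the origin. It has a path between the diagonal and a prescribed upper curve, with uniformly strict decay at each positive level, if and only if on every compact range of levels some finite quotient satisfies a small-gain inequality with the same upper curve. No $\mathcal K_\infty$-margin is needed. For globally attractive gain operators whose slopes are locally uniformly bounded below, the criterion also decides the existence of non-strict paths. For these operators, a continuous selection exists precisely when the fixed points are unique and globally attracting. Finally, among graphs with bounded in- and out-degrees, we characterize those on which the selection hypothesis can be deleted from the Kawan–Zamani existence result. It can be deleted on nearest-neighbor chains. On a planar lattice it cannot, even for sum-type operators with bi-Lipschitz gains.

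## 1. Introduction

Power grids, vehicle platoons and traffic systems have many components, and their number may change during operation. A stability certificate for such a system should not degrade as the system grows. One way to achieve this is to embed the system in an infinite network and prove input-to-state stability (ISS) of the latter; see [8] for background.

In the small-gain approach, the couplings between subsystem Lyapunov functions $V_i$ are collected in a monotone gain operator $\Gamma$. One seeks an increasing path $\sigma$ along which $\Gamma$ decays, and takes $\sup_i\sigma_i^{-1}(V_i)$ as a Lyapunov function for the network. For finite networks, such paths were constructed in [3, 9]. Infinite networks with max-type operators were treated in [5].

For general aggregation functions, Kawan and Zamani [6] considered the operators $\Gamma_r(s)=r\mathbf 1\oplus\Gamma(s)$. Their main theorem assumes a bounded invertibility property ($\oplus$-MBI), uniform global asymptotic stability (UGAS) of an enlarged operator, and three regularity conditions. It concludes that any locally Lipschitz selection of $r\mapsto\operatorname{Fix}(\Gamma_r)$ is a path of decay. They left open when such a selection exists.

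Kawan [4] later showed that $\oplus$-MBI and UGAS of an enlarged operator are necessary for a path of strict decay. He characterized the existence of such paths for finite networks, for max-type operators, and for homogeneous subadditive operators. In the general infinite case he obtained a path that is only weak$^*$-continuous from above, and left open whether his necessary conditions suffice.

We approach the problem through finite quotients. Given a finite partition $P$ of the subsystems, we replace each component of $\Gamma$ by its supremum over the corresponding class. This gives a finite-dimensional monotone operator $\Gamma^P$. Our main result, Theorem 5.1, shows that the inequalities
$$x\le r\mathbf 1\oplus\Gamma^P(x)$$
determine exactly whether there is a path with strict decay at each positive level, and which upper bounds its individual components can satisfy. The theorem needs only continuity, monotonicity and $\Gamma(0)=0$. It covers operators that violate the uniform small-gain condition of [7] and have no path of strict decay in the sense of [4, 6], and the resulting path still yields ISS. For bounded in-degree, an equivalent test can be carried out on balls of the interconnection graph.

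We then settle the role of the selection hypothesis in [6].

- Under the regularity conditions of [6] and global attractivity of $\Gamma$, a continuous selection exists if and only if each $\Gamma_r$ has a fixed point attracting all trajectories in norm. The theorem of [6] follows without assuming $\oplus$-MBI and without enlarging $\Gamma$ (Theorem 5.5).
- On a graph with bounded in- and out-degrees, the other hypotheses of [6] guarantee a path of decay if and only if the graph is *thin*, an explicit combinatorial property (Theorem 5.8).
- A sum-type operator on $\mathbb Z_+^2$ answers the question of [4] negatively (Proposition 5.9).

Several ingredients have predecessors. Domination by a finite network of "virtual gains" is a sufficient test for max-type operators in [5], and aggregation of finite networks is studied in [2]. Linear interpolation along decreasing trajectories appears in [3, 4]. Section 4 combines the propagation of increments along edges from [6] with a discrete form of the sliding method [1].

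Section 2 fixes the setting. Section 3 introduces the quotient operators and the associated small-gain conditions, and Section 4 contains the sliding argument. The main theorem and its consequences are proved in Section 5.

## 2. Preliminaries

**Notation.** We write $\ell_\infty^+$ for the cone of bounded nonnegative sequences, $\|\cdot\|$ for the supremum norm, and $\mathbf 1=(1,1,\dots)$. The index set $\mathbb N$ may be replaced by any finite or countable set. The componentwise maximum and minimum are denoted by $\oplus$ and $\wedge$. The relation $s\ll s'$ means $\inf_i(s'_i-s_i)>0$. The classes $\mathcal P,\mathcal K,\mathcal K_\infty,\mathcal{KL}$ have their usual meaning, and scalar functions act componentwise on vectors.

Throughout, $\Gamma:\ell_\infty^+\to\ell_\infty^+$ is continuous and monotone with $\Gamma(0)=0$. We put
$$\Gamma_r(s):=r\mathbf 1\oplus\Gamma(s),\qquad \Omega:=\{s:\Gamma(s)\ll s\}.$$
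The subscripts $i,j$ denote components, while $r,t$ denote levels.

We call $\Gamma$ *globally attractive* if $\|\Gamma^n(s)\|\to0$ for every $s$. It is *UGAS* if $\|\Gamma^n(s)\|\le\beta(\|s\|,n)$ for some $\beta\in\mathcal{KL}$. Since $s\le\|s\|\mathbf 1$, global attractivity together with a bound $\|\Gamma^n(s)\|\le C\|s\|$ implies UGAS. The operator has the *$\oplus$-MBI property* with $\varphi\in\mathcal K_\infty$ if
$$s\le c\oplus\Gamma(s)\quad\Longrightarrow\quad\|s\|\le\varphi(\|c\|)\qquad(s,c\in\ell_\infty^+).$$
Taking $s=c$ shows that $\varphi\ge\mathrm{id}$.

**Infinite networks.** As in [6], a network consists of finite-dimensional systems $\dot x_i=f_i(x_i,(x_j)_{j\in I_i},u_i)$, where the neighbor sets $I_i\subset\mathbb N\setminus\{i\}$ are finite. We assume that it is well-posed in the supremum norm and that bounded maximal solutions are global.

Each subsystem has a continuous function $V_i$, which is $C^1$ away from $0$ and satisfies $\psi_1(|x_i|)\le V_i(x_i)\le\psi_2(|x_i|)$ and
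$$V_i(x_i)>\max\{\Gamma_i((V_j(x_j))_j),\gamma^u(|u_i|)\}\ \Longrightarrow\ \nabla V_i\,f_i\le-\alpha(V_i(x_i)).\tag{1}$$
Here $\psi_1,\psi_2\in\mathcal K_\infty$, $\gamma^u\in\mathcal K$ and $\alpha\in\mathcal P$ do not depend on $i$, and
$$\Gamma_i(s)=\mu_i([\gamma_{ij}(s_j)]_{j\in I_i}).$$
The gains $\gamma_{ij}$ belong to $\mathcal K\cup\{0\}$. The aggregation functions $\mu_i$ are continuous and monotone, with $\mu_i(0)=0$. An operator of this form is a *gain operator*. It is of *sum type* if each $\mu_i$ is the sum of its arguments.

The *interconnection graph* has an edge from $j$ to $i$ when $j\in I_i$. The ball $B_i(n)$ is the set of vertices from which $i$ can be reached along at most $n$ edges.

**Definition 2.1.** A map $\sigma:\mathbb R_+\to\ell_\infty^+$ is a *path of decay* if:

- (P1) $\Gamma(\sigma(r))\le\sigma(r)$ for all $r\ge0$.
- (P2) $\sigma_{\min}\le\sigma_i\le\sigma_{\max}$ for all $i$, with $\sigma_{\min},\sigma_{\max}\in\mathcal K_\infty$.
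- (P3) $\sigma_i\in\mathcal K_\infty$ for all $i$.
- (P4) For each compact interval $J\subset(0,\infty)$ there are $c,C>0$ with $c|r-t|\le|\sigma_i(r)-\sigma_i(t)|\le C|r-t|$ for all $r,t\in J$ and all $i$.

It is an *$\Omega$-path* if also $\sigma(r)\in\Omega$ for $r>0$. It is a *path of strict decay* if it is a path of decay for $(\mathrm{id}+\rho)\circ\Gamma$ with some $\rho\in\mathcal K_\infty$. It is *normalized* if $\sigma(r)\ge r\mathbf 1$.

Condition (P4) is equivalent to the same condition for the inverses $\sigma_i^{-1}$ [6, Rem. 2.5]. The function $\inf_i\sigma_i$ is of class $\mathcal K_\infty$ and satisfies the estimates in (P4). Composing with its inverse therefore normalizes any path.

The result that we improve is the following.

**Theorem 2.2** ([6, Thm. 5.6]). *Let $\Gamma$ be a gain operator such that:*

- *(A1) The family $\{\gamma_{ij}\}$ is pointwise equicontinuous.*
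- *(A2) $\Gamma$ has the $\oplus$-MBI property.*
- *(A3) $\omega^{-1}\circ\Gamma$ is UGAS for some $\omega\in\mathcal K_\infty$ with $\omega<\mathrm{id}$.*
- *(A4) For each compact $J\subset(0,\infty)$ there is $l>0$ such that $\mu_i(s')-\mu_i(s)\ge l(s'_j-s_j)$ whenever $j\in I_i$ and $s\le s'$ belong to $J^{I_i}$.*
- *(A5) For each compact $J\subset(0,\infty)$ there is $c>0$ such that $|\gamma_{ij}(r)-\gamma_{ij}(t)|\ge c|r-t|$ for all $i$, $j\in I_i$ and $r,t\in J$.*

*Then every selection of $r\mapsto\operatorname{Fix}(\Gamma_r)$ that is locally Lipschitz on $(0,\infty)$ is a path of decay.*

We have stated (A4) in the form in which the proof in [6] uses it.

**Small-gain theorem.** The small-gain theorems in [5, 6] assume a path of strict decay. Their argument also works for $\Omega$-paths.

**Proposition 2.3.** *Suppose that the $V_i$ are Lipschitz on each ball about $0$, uniformly in $i$, and that $\sigma$ is a normalized $\Omega$-path. Then $V(x)=\sup_i\sigma_i^{-1}(V_i(x_i))$ is an ISS Lyapunov function. In particular, the network is ISS, and*
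$$\limsup_{t\to\infty}V_i(x_i(t))\le\sigma_i(\gamma^u(\|u\|)).$$

*Proof.* The functions $W_i(x)=\sigma_i^{-1}(V_i(x_i))$ are equicontinuous, so $V$ is continuous. Moreover, $\sigma_{\max}^{-1}(\psi_1(\|x\|))\le V(x)\le\psi_2(\|x\|)$.

Let $v=V(x(0))>\gamma^u(\|u\|)$. Choose $\delta\in(0,v/2)$ with
$$\Gamma(\sigma(v+\delta))\le\sigma(v-\delta),\qquad v-\delta>\gamma^u(\|u\|).$$
Let $a>0$ be the minimum of $\alpha$ on $[v/2,\sigma_{\max}(2v)]$, and let $C$ be the Lipschitz constant of $\sigma$ on $[v/2,2v]$.

For small $t$ we have $V(x(t))<v+\delta$. At almost all such times, $W_i(x(t))>v-\delta$ implies the premise of (1). Thus $W_i$ decreases at rate at least $a/C$ while it exceeds $v-\delta$. Consequently,
$$V(x(t))\le\max\{v-\delta,\ v-at/C\}$$
for small $t$, and $\mathrm D^+V\le-a/C$. As a function of $v$, the ratio $a/C$ is bounded away from zero on compact subsets of $(0,\infty)$, so it has a minorant in $\mathcal P$. The standard comparison argument gives ISS and $\limsup_{t\to\infty}V(x(t))\le\gamma^u(\|u\|)$. ∎

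Upper bounds on a normalized $\Omega$-path are therefore bounds on the asymptotic gains of the individual subsystems.

## 3. The quotient gain operator

### 3.1 Definition and elementary properties

Let $P$ be a partition of $\mathbb N$ into finitely many classes. A vector is *$P$-constant* if it is constant on each class. Define
$$\Gamma^P_i(s):=\sup\{\Gamma_j(s):j\text{ is in the class of }i\}.$$
Then $\Gamma\le\Gamma^P$. On $P$-constant vectors, $\Gamma^P$ is a continuous monotone self-map of the finite-dimensional cone $\mathbb R_+^P$. We call it a *finite quotient* of $\Gamma$.

**Definition 3.1.** A *ceiling* is a continuous nondecreasing map $b:\mathbb R_+\to\ell_\infty^+$ with $b(0)=0$. We consider two small-gain conditions.

$(Q_b)$ For all $0<r<R$ there is a finite partition $P$ such that every $P$-constant $x\le R\mathbf 1$ satisfies
$$x\le r\mathbf 1\oplus\Gamma^P(x)\quad\Longrightarrow\quad x\ll b(r).$$

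$(L_b)$ (For gain operators.) For all $0<r<R$ there are $n\in\mathbb N$ and $\delta>0$ such that, for every $i$ and every $s\le R\mathbf 1$,
$$s_j\le\max\{r,\Gamma_j(s)\}+\delta\ \text{ for all }j\in B_i(n)\quad\Longrightarrow\quad s_i\le b_i(r)-\delta.$$

Each of these implications involves finitely many variables and a single application of the operator.

**Lemma 3.2.** *Let $F$ be a monotone operator such that each $F_j$ depends only on the coordinates in $I_j$. If $s\le R\mathbf 1$ and $s_j\le F_j(s)$ for all $j\in B_i(n)$, then $s_i\le F^n_i(R\mathbf 1)$.*

*Proof.* Induction on $k\le n$ gives $s_j\le F^k_j(R\mathbf 1)$ for all $j\in B_i(n-k)$. ∎

### 3.2 Small-gain conditions and a truncated operator

For $0<r<R$ and $\delta\ge0$, put
$$T_\delta(s):=R\mathbf 1\wedge(\Gamma_r(s)+\delta\mathbf 1),\qquad T:=T_0.$$
The sequence $T_\delta^n(R\mathbf 1)$ is nonincreasing in $n$. A fixed number of iterations of $T_\delta$ or of $\Gamma_r+\delta\mathbf 1$ depends continuously, in norm, on $r$, $\delta$ and the initial point. We use this fact repeatedly.

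The following auxiliary condition links the two tests to paths.

$(T_b)$ For all $0<r<R$ there is $n\in\mathbb N$ with $T^n(R\mathbf 1)\ll b(r)$.

**Proposition 3.3.** *Condition $(Q_b)$ implies $(T_b)$. For gain operators with bounded in-degree, $(L_b)$ and $(T_b)$ are equivalent.*

*Proof.* "$(Q_b)\Rightarrow(T_b)$": Choose $P$ for the pair $r,R$, and set
$$y^0=R\mathbf 1,\qquad y^{n+1}=R\mathbf 1\wedge(r\mathbf 1\oplus\Gamma^P(y^n)).$$
This sequence is nonincreasing in $\mathbb R_+^P$. It therefore converges in norm to some $y\le R\mathbf 1$ with $y\le r\mathbf 1\oplus\Gamma^P(y)$. Hence $y\ll b(r)$, and $T^n(R\mathbf 1)\le y^n\ll b(r)$ for large $n$.

"$(T_b)\Rightarrow(L_b)$": Choose $n$ by $(T_b)$, and then $\delta>0$ with $T_\delta^n(R\mathbf 1)\le b(r)-\delta\mathbf 1$. Apply Lemma 3.2 to $F=T_\delta$.

"$(L_b)\Rightarrow(T_b)$": We use a counting argument, as in [6, Prop. 4.5]. Choose $n,\delta$ by $(L_b)$. Let $N$ bound the size of all balls $B_i(n)$, let $K>NR/\delta$ be an integer, and put $x^k=T^k(R\mathbf 1)$. For each $i$,
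$$\sum_{k<K}\ \sum_{j\in B_i(n)}(x_j^k-x_j^{k+1})\le NR.$$
All summands are nonnegative. Thus there is $k<K$ such that
$$x_j^k\le x_j^{k+1}+\delta\le\max\{r,\Gamma_j(x^k)\}+\delta\qquad\text{for all }j\in B_i(n).$$
It follows that $x_i^K\le x_i^k\le b_i(r)-\delta$. ∎

### 3.3 Chains of decay points

A *chain* from $u^0$ to $u^n$, where $n\ge1$, is a sequence $u^0\ge\dots\ge u^n$ with $\Gamma(u^k)\ll u^{k+1}$ for $k<n$. If $u^{k+1}\le s\le u^k$, then $\Gamma(s)\le\Gamma(u^k)\ll s$. The polygon through a chain therefore lies in $\Omega$.

Since $\Gamma(u\wedge w)\le\Gamma(u)\wedge\Gamma(w)$, the set $\Omega$ is closed under finite minima. For the same reason, taking the minimum of each member of a chain with a fixed $w\in\Omega$ gives another chain.

**Lemma 3.4.** *Assume $(T_b)$. For all $r,M>0$ there is a chain from some $u\ge M\mathbf 1$ to some $v$ with $r\mathbf 1\ll v\ll b(r)$.*

*Proof.* We first show that for each $t>0$ there is $y$ with $\Gamma_t(y)\ll y$. Apply $(T_b)$ at level $t$ with $R>\max\{t,\|b(t)\|\}$. For suitable $n\ge1$ and $\delta>0$,
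$$y:=T_\delta^n(R\mathbf 1)\ll b(t)\ll R\mathbf 1.$$
The truncation is inactive in the last step. Hence $y=\Gamma_t(y')+\delta\mathbf 1$ with $y'=T_\delta^{n-1}(R\mathbf 1)\ge y$, which proves the claim.

Taking $t=\max\{r,M\}$ gives $u\ge M\mathbf 1$ with $\Gamma_r(u)\ll u$. The trajectory $\Gamma_r^k(u)$ is nonincreasing, so truncation at $R=\|u\|$ does not affect it. By $(T_b)$, we have $\Gamma_r^n(u)\ll b(r)$ for some $n\ge1$.

For small $\delta>0$, the points $u^k=(\Gamma_r+\delta\mathbf 1)^k(u)$ satisfy $u^1\le u^0$ and $u^n\ll b(r)$. By monotonicity they form a chain, and $u^n\ge(r+\delta)\mathbf 1$. ∎

## 4. Global attractivity of regular operators

**Definition 4.1.** A gain operator is *regular* if for every compact $J\subset(0,\infty)$ there is $l\in(0,1]$ such that
$$\Gamma_i(s')-\Gamma_i(s)\ge l(s'_j-s_j)\tag{2}$$
whenever $j\in I_i$ and $s\le s'$ have all their components in $J$.

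Assumptions (A1), (A4) and (A5) imply regularity. Indeed, (A1) and (A5) confine all sets $\gamma_{ij}(J)$, $j\in I_i$, to one compact subset of $(0,\infty)$, and then (A4) and (A5) give (2). Assumption (A3) implies global attractivity.

A regular operator has bounded in-degree. To see this, raise the coordinates in $I_i$ from $1$ to $2$ one at a time. This gives $l\cdot\#I_i\le\|\Gamma(2\cdot\mathbf 1)\|$.

The next lemma is a uniform strong maximum principle.

**Lemma 4.2.** *Let $\Gamma$ be regular and globally attractive, and let $J=[a,A]\subset(0,\infty)$. There are $m\in\mathbb N$ and $\kappa>0$ with the following properties, for all $r,t\in J$ and all vectors $p,q$ with components in $J$.*

*(i) If $r<t$ and $\Gamma_t(p)\le p$, then $\Gamma_r^{2m}(p)\le p-\kappa(t-r)\mathbf 1$.*

*(ii) If $t<r$ and $\Gamma_t(p)=p\le q=\Gamma_r(q)$, then $\Gamma_r^{2m}(p)\ge p+\kappa(r-t)\mathbf 1$.*

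*Proof.* Choose $m\ge1$ with $\|\Gamma^m(A\mathbf 1)\|<a$. Put $\kappa=l^m$, with $l$ from (2).

Suppose that $r\in J$ and that the trajectory $p^n=\Gamma_r^n(p)$ is nonincreasing. We claim that every ball $B_i(m)$ contains a vertex $j$ with $p_j^m=r$. Otherwise $p_j^n>r$, and hence $p_j^n=\Gamma_j(p^{n-1})$, for all $j\in B_i(m)$ and $1\le n\le m$. By induction, $p_j^n=\Gamma_j^n(p)$ for $j\in B_i(m-n)$. This gives $p_i^m<a$, contradicting $p_i^m\ge r$.

(i) The trajectory $p^n=\Gamma_r^n(p)$ is nonincreasing and has components in $J$. Put $d^n=p-p^n$. Since $p\ge t\mathbf 1$ and $p\ge\Gamma(p)$, inequality (2) gives
$$d_i^{n+1}\ge\min\{|t-r|,\ l\,d_j^n\}\qquad(j\in I_i).\tag{3}$$
By the claim, every $B_i(m)$ contains a vertex $j$ with $d_j^m\ge|t-r|$. Apply (3) along a path from $j$ to $i$. Since $d^n$ is nondecreasing in $n$, we obtain $d_i^{2m}\ge l^m|t-r|$.

(ii) Now $p^n=\Gamma_r^n(p)$ is nondecreasing and bounded by $q$. Put $d^n=p^n-p$. If $p_i=t$, then $d_i^n\ge r-t$ for all $n\ge1$. Otherwise $p_i=\Gamma_i(p)$, and (2) gives $d_i^{n+1}\ge l\,d_j^n$ for $j\in I_i$. So (3) holds again. The claim, applied to the constant trajectory $p$ of $\Gamma_t$, shows that each $B_i(m)$ contains a vertex $j$ with $p_j=t$. We conclude as in (i). ∎

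**Proposition 4.3.** *Let $\Gamma$ be regular and globally attractive. Let $\tau:(0,\infty)\to\ell_\infty^+$ be continuous with $\Gamma_t(\tau(t))\le\tau(t)$ for all $t$. Then, for all $0<r<t$ and $s\in\ell_\infty^+$,*
$$\Gamma_r^n(s)\le\tau(t)\qquad\text{for all sufficiently large }n.$$

*Proof.* Fix $r$ and $s$, and let
$$S=\{t>r:\Gamma_r^n(s)\le\tau(t)\text{ for some }n\ge0\}.$$
This set contains all large $t$, because $\tau(t)\ge t\mathbf 1$.

For any $t>r$, Lemma 4.2(i) provides $k$ with $\Gamma_r^k(\tau(t))\ll\tau(t)$. By continuity, there is a neighborhood $U\subset(r,\infty)$ of $t$ such that
$$\Gamma_r^k(\tau(t'))\le\tau(t'')\qquad\text{for all }t',t''\in U.$$
If $U$ meets $S$, it is therefore contained in $S$. Thus $S$ is open and closed in $(r,\infty)$, and so $S=(r,\infty)$. Once the bound holds, it persists, since $\Gamma_r(\tau(t))\le\tau(t)$. ∎

## 5. Construction of a path of decay

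The following is our main theorem.

**Theorem 5.1.** *Let $\Gamma:\ell_\infty^+\to\ell_\infty^+$ be continuous and monotone with $\Gamma(0)=0$, and let $b$ be a ceiling. The following statements are equivalent.*

*(a) There is a normalized $\Omega$-path $\sigma$ with $\sigma(r)\ll b(r)$ for all $r>0$.*

*(b) There is a path as in (a) which, on each compact subinterval of $(0,\infty)$, is piecewise linear and has only finitely many distinct component functions.*

*(c) The finite quotient condition $(Q_b)$ holds.*

*(d) Condition $(T_b)$ holds.*

*If $\Gamma$ is a gain operator with bounded in-degree, they are also equivalent to $(L_b)$.*

*Proof.* The implication (b) ⇒ (a) is trivial. Proposition 3.3 gives (c) ⇒ (d) and the last assertion.

"(a) ⇒ (d)": Fix $0<r<R$. By compactness and continuity, there is $h>0$ with $\Gamma(\sigma(t+h))\le\sigma(t)$ for all $t\in[r,R]$. Normalization then gives $\Gamma_r(\sigma(t+h))\le\sigma(t)$. If $n$ is minimal with $r+nh\ge R$, then
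$$T^n(R\mathbf 1)\le\Gamma_r^n(\sigma(r+nh))\le\sigma(r)\ll b(r).$$

"(b) ⇒ (c)": Fix $0<r<R$. Put $i$ and $j$ in the same class of $P$ when $\sigma_i=\sigma_j$ on $[r,R]$. For $t\in[r,R]$, the vector $\sigma(t)$ is $P$-constant, so $\Gamma^P(\sigma(t))\ll\sigma(t)$.

Suppose that $x\le R\mathbf 1$ and $x\le r\mathbf 1\oplus\Gamma^P(x)$. Let $t\in[r,R]$ be minimal with $x\le\sigma(t)$. If $t>r$, then
$$x\le r\mathbf 1\oplus\Gamma^P(\sigma(t))\ll\sigma(t),$$
which contradicts minimality. Thus $x\le\sigma(r)\ll b(r)$.

"(d) ⇒ (b)": Call a continuous curve $\tau$ *admissible* if
$$\tau(r)\in\Omega,\qquad r\mathbf 1\ll\tau(r)\ll b(r)$$
on its domain. These are open conditions on $(r,\tau(r))$. On a compact subinterval of $(0,\infty)$, admissibility is therefore preserved by uniformly small perturbations.

*Step 1: A nondecreasing admissible polygon.* For each $t>0$, Lemma 3.4 gives a chain from some $u_t\ge b(2t)$ to some $v_t$ with $t\mathbf 1\ll v_t\ll b(t)$. Choose an open interval $J_t\subset(t/2,2t)$ containing $t$ such that
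$$r\mathbf 1\ll v_t\ll b(r)\qquad\text{for all }r\in J_t.$$
By the Lebesgue number lemma on compact subintervals, there is a strictly increasing sequence $(r_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, such that each $[r_{k-1},r_{k+1}]$ lies in some $J_{t_k}$. Write $u^k=u_{t_k}$ and $v^k=v_{t_k}$. Then
$$r_{k+1}\mathbf 1\ll v^k,\qquad v^{k+1}\ll b(r_k)\le u^k.$$

Define $w^k=\inf_{n\ge k}v^n$. Since $v^n\ge r_{n+1}\mathbf 1$ and $r_n\to\infty$, this is a minimum of finitely many vectors. Hence $w^k\in\Omega$ and $w^k\gg r_{k+1}\mathbf 1$.

Take the minimum of the chain from $u^k$ to $v^k$ with $w^{k+1}$. The resulting chain runs from $u^k\wedge w^{k+1}=w^{k+1}$ to $v^k\wedge w^{k+1}=w^k$. Let $\tau$ traverse its polygon backwards, piecewise linearly, on $[r_k,r_{k+1}]$. These pieces form a continuous nondecreasing curve in $\Omega$. It is admissible because, on $[r_k,r_{k+1}]$,
$$r\mathbf 1\ll w^k\le\tau(r)\le v^{k+1}\ll b(r_k)\le b(r).$$

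*Step 2: Strict increase.* Choose a strictly increasing sequence $(a_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, such that $\|b(a_k)\|\le a_{k+1}$. This is possible because $b(r)\to0$ as $r\to0$. Admissibility gives $\tau(a_k)\ll\tau(a_{k+1})$.

Let $\lambda_k$ be the affine map that agrees with $\tau$ at $a_k$ and $a_{k+1}$. On $[a_k,a_{k+1}]$, replace $\tau$ by $(1-\varepsilon_k)\tau+\varepsilon_k\lambda_k$. For small $\varepsilon_k>0$, the result is an admissible polygon whose consecutive vertices are ordered by $\ll$.

*Step 3: Rounding.* Vectors taking finitely many values are dense in $\ell_\infty^+$. Replace each vertex by such a vector, close enough that the two adjacent segments remain admissible and their endpoints remain ordered by $\ll$. Keep the parameter values of the vertices. Call the resulting polygon $\sigma$, and put $\sigma(0)=0$.

A compact subinterval of $(0,\infty)$ meets finitely many segments. On it there are only finitely many distinct components, and all their slopes are positive. This proves (P4). The bounds $r\le\sigma_i(r)\le\|b(r)\|+r$ give (P2) and, together with (P4), also (P3). Admissibility gives the remaining assertions. ∎

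**Remark 5.2.** The partitions can be made explicit when each $\Gamma_i$ is one of finitely many functions of the ordered list of its neighbors' coordinates. Let $P_0$ have one class. Let $P_{n+1}$ group the vertices that have the same function and the same list of $P_n$-classes of neighbors, as in color refinement.

Each $P_{n+1}$ is finite and refines $P_n$, and $\Gamma$ maps $P_n$-constant vectors to $P_{n+1}$-constant ones. By induction on $k\le n$, any $x\le R\mathbf 1$ with $x\le r\mathbf 1\oplus\Gamma^{P_n}(x)$ satisfies $x\le T^k(R\mathbf 1)$. Thus it suffices to test the partitions $P_n$ in $(Q_b)$.

Our first consequence concerns paths of strict decay. They exist exactly when the uniform small-gain condition of [7] holds on finite quotients.

**Corollary 5.3.** *The operator $\Gamma$ has a path of strict decay if and only if there is $\eta\in\mathcal K_\infty$ with the following property. For every compact interval $J\subset(0,\infty)$, some finite partition $P$ satisfies*
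$$\Gamma^P(x)+\eta(\|x\|)\mathbf 1\not\ge x\qquad\text{for all $P$-constant $x$ with }\|x\|\in J.\tag{4}$$

*Proof.* Assume (4) and put $\Lambda=(\mathrm{id}+\eta)\circ\Gamma$. If $x\le r\mathbf 1\oplus\Lambda^P(x)$, then
$$x\le\Gamma^P(x)+\max\{r,\eta(\|x\|)\}\mathbf 1.$$
Choose $P$ for an interval $J$ containing $\eta^{-1}(r)$ and $R$. For $P$-constant $x\le R\mathbf 1$, the last inequality then forces $\|x\|<\eta^{-1}(r)$. Hence $\Lambda$ satisfies $(Q_b)$ with $b(r)=\eta^{-1}(r)\mathbf 1$, and Theorem 5.1 gives a path of decay for $\Lambda$.

Conversely, let $\sigma$ be a normalized path of decay for $(\mathrm{id}+\rho)\circ\Gamma$. With $\tilde\rho=\rho\circ(\mathrm{id}+\rho)^{-1}$, we have $\Gamma(\sigma(t))\le\sigma(t)-\tilde\rho(t)\mathbf 1$. Put $\eta=\frac12\tilde\rho\circ\sigma_{\max}^{-1}$. Then $\sigma$ is an $\Omega$-path for the operator $s\mapsto\Gamma(s)+\eta(\|s\|)\mathbf 1$. By Theorem 5.1, this operator satisfies $(Q_b)$ with $b=2\sigma_{\max}\mathbf 1$. Choosing $2\sigma_{\max}(r)\le\min J$ and $R\ge\max J$ gives (4). ∎

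Theorem 5.1 has a wider scope than this corollary. Consider two subsystems coupled in both directions by the gain $t-t/(2+2t)$. Then $r\mathbf 1$ is an $\Omega$-path, but (4) fails for every $\eta\in\mathcal K_\infty$.

For the operators considered in [6], the criterion also decides the existence of non-strict paths.

**Corollary 5.4.** *Let $\Gamma$ be regular and globally attractive. The following are equivalent: $\Gamma$ has a path of decay; $\Gamma$ has an $\Omega$-path; $(Q_b)$ holds for some ceiling; $(L_b)$ holds for some ceiling.*

*Proof.* Let $\tau$ be a normalized path of decay. Let $b$ be any ceiling with $b(r)\gg\tau(r)$ for $r>0$, for instance $b(r)=\tau(r)+r\mathbf 1$. Given $r$, choose $t>r$ with $\tau(t)\ll b(r)$. Proposition 4.3 gives
$$T^n(R\mathbf 1)\le\Gamma_r^n(R\mathbf 1)\le\tau(t)$$
for large $n$. Thus $(T_b)$ holds. All implications now follow from Theorem 5.1, since regular operators have bounded in-degree. ∎

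We next determine when a continuous selection exists.

**Theorem 5.5.** *Let $\Gamma$ be regular and globally attractive. The following are equivalent.*

*(a) The map $r\mapsto\operatorname{Fix}(\Gamma_r)$ has a continuous selection $\tau$ on $(0,\infty)$.*

*(b) For each $r>0$, the operator $\Gamma_r$ has a fixed point to which all its trajectories converge in norm.*

*In this case $\operatorname{Fix}(\Gamma_r)=\{\tau(r)\}$, and $\Gamma$ has the $\oplus$-MBI property. For every ceiling $b$ with $b(r)\gg\tau(r)$ for $r>0$, there is an $\Omega$-path with $\tau(r)\le\sigma(r)\ll b(r)$ for $r>0$. If $\tau$ is locally Lipschitz, then $\tau$ itself, extended by $\tau(0)=0$, is a path of decay.*

*Proof.* "(a) ⇒ (b)": Proposition 4.3 with $s=\tau(r)$ shows that $\tau$ is nondecreasing. For $r<1$ and every $n$, we thus have $\tau(r)\le\Gamma_r^n(\tau(1))$. Letting $r\to0$ and then $n\to\infty$ gives $\tau(r)\to0$ as $r\to0$.

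Fix $r>0$ and put
$$S=\{t\in(0,r):\Gamma_r^n(0)\ge\tau(t)\text{ for some }n\}.$$
This set contains all small $t$, since $\Gamma_r(0)=r\mathbf 1$. For each $t<r$, Lemma 4.2(ii) with $q=\tau(r)$ gives $\Gamma_r^k(\tau(t))\gg\tau(t)$ for some $k$. Hence $\Gamma_r^k(\tau(t'))\ge\tau(t'')$ for all $t',t''$ near $t$. As in Proposition 4.3, $S$ is open and closed, so $S=(0,r)$.

The sequence $\Gamma_r^n(0)$ is nondecreasing. For any $s$ and $t<r<t'$, we therefore obtain
$$\tau(t)\le\Gamma_r^n(s)\le\tau(t')\qquad\text{for all large }n.$$
Continuity of $\tau$ gives (b), and with it uniqueness of the fixed point.

"(b) ⇒ (a)": This is essentially [6, Prop. 5.14]. The fixed point $\tau(r)=\lim_n\Gamma_r^n(0)$ is nondecreasing in $r$. For $r<r_1$,
$$\Gamma_r^n(0)\le\tau(r)\le\Gamma_r^n(\tau(r_1)).$$
Both bounds are continuous in $r$, and for each $r$ they converge in norm to $\tau(r)$. Hence $\tau$ is continuous.

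Now assume (a) and (b). If $s\le r\mathbf 1\oplus\Gamma(s)$, then $s\le\Gamma_r^n(s)\to\tau(r)$. Since $\tau(r)\to0$ as $r\to0$, this gives $\oplus$-MBI with $\varphi(r)=\|\tau(r)\|+r$.

If $b\gg\tau$, then (b) implies $(T_b)$, and Theorem 5.1 provides a normalized $\Omega$-path $\sigma\ll b$. From $\Gamma_r(\sigma(r))\le\sigma(r)$ we get $\tau(r)\le\sigma(r)$.

Finally, for $r<t$ in a compact subinterval of $(0,\infty)$, Lemma 4.2(i) gives
$$\tau(r)\le\Gamma_r^{2m}(\tau(t))\le\tau(t)-\kappa(t-r)\mathbf 1.$$
This is the lower estimate in (P4). Together with $r\le\tau_i(r)\le\varphi(r)$ and local Lipschitz continuity, it proves the last assertion. ∎

**Remark 5.6.** Theorem 5.5 contains Theorem 2.2, with (A2) removed and (A3) weakened to global attractivity of $\Gamma$. It also shows that Theorem 2.2 never applies when some $\Gamma_r$ has two fixed points.

This excludes simple networks. Let $\gamma$ be piecewise linear through $(0,0)$, $(2,1)$ and $(4,3)$, with slope $1/2$ afterwards, and put
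$$\Gamma(s)=(\gamma(s_2)+s_3,\ \gamma(s_1)+s_3,\ 0).$$
Since $\gamma(t)\le3t/4$, the path $\sigma(r)=(8r,8r,r)$ satisfies $\Gamma(\sigma(r))\le\frac78\sigma(r)$. However, both $(2,2,1)$ and $(4,4,1)$ are fixed points of $\Gamma_r$ for $r=1$.

It remains to decide when (A1)–(A5) alone guarantee a path of decay. The answer depends on the interconnection graph.

**Definition 5.7.** A directed graph is *thin* if for every $m$ there is $n$ such that every simple directed path with $n$ vertices contains, among its vertices, an entire ball $B_j(m)$.

Finite graphs, graphs of in-degree at most one, and chains with $I_i\subset\{i-1,i+1\}$ are thin. The bidirectional ladder and the lattice $\mathbb Z^2$ are not.

**Theorem 5.8.** *Let $G$ be a directed graph on $\mathbb N$ without loops.*

*(i) Suppose that $G$ is thin. Let $\Gamma$ be a regular, globally attractive gain operator on $G$ having the $\oplus$-MBI property with function $\varphi$. For every $\psi\in\mathcal K_\infty$ with $\psi>\varphi$ on $(0,\infty)$, there is a normalized $\Omega$-path with $\sigma(r)\ll\psi(r)\mathbf 1$ for $r>0$.*

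*(ii) Suppose that $G$ has bounded in- and out-degrees and is not thin. Then some gain operator on $G$ satisfies (A1)–(A5) and has no path of decay.*

*Proof.* (i) We verify $(L_b)$ for $b=\psi\mathbf 1$. Fix $0<r<R$. Choose $r'>r$ with $\varphi(r')<\psi(r)$, and $m\ge1$ with $\|\Gamma^m(R\mathbf 1)\|<r$. Let $n$ correspond to $m$ in Definition 5.7. Let $l$ be the constant in (2) for $[r,R+r']$, and put
$$c_d=(l/2)^d\,(r'-r)/2\qquad(d\ge0).$$
Choose $\delta>0$ so that
$$\delta\le\min\{c_m,\ \psi(r)-\varphi(r')\},\qquad\|(\Gamma+\delta\mathbf 1)^m(R\mathbf 1)\|\le r.$$

Let $s\le R\mathbf 1$ satisfy the premise of $(L_b)$ on $B_i(n)$. Replacing $s$ by $s\oplus r\mathbf 1$ preserves this premise, so assume $s\ge r\mathbf 1$. Define
$$W=\{j:r+\delta<s_j\le\Gamma_j(s)+\delta\}.$$
By Lemma 3.2, $W$ contains no ball of radius $m$. This has two consequences. First, simple paths in $W$ have fewer than $n$ vertices. Second, the least number $d(j)$ of edges needed to reach $j$ from a vertex outside $W$ is at most $m$.

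Put $z_j=s_j+c_{d(j)}$. A vertex $j\in W$ has a neighbor in $I_j$ at which $d$ takes the value $d(j)-1$. Hence (2) gives
$$\Gamma_j(z)\ge\Gamma_j(s)+2c_{d(j)}\ge s_j-\delta+2c_{d(j)}\ge z_j\qquad(j\in W).$$
For $j\in B_i(n)\setminus W$, the premise of $(L_b)$ gives $s_j\le r+\delta$, and thus $z_j\le r'$.

If $i\notin W$, then $s_i\le r'\le\varphi(r')$. Otherwise, let $U$ be the set of vertices from which $i$ can be reached by a path in $W$. Then $U\subset B_i(n-1)$. If $j\in U$, every vertex of $I_j\setminus U$ lies in $B_i(n)\setminus W$. Define $z'$ to equal $z$ on $U$ and $r'$ elsewhere. The preceding inequalities imply
$$z'\le r'\mathbf 1\oplus\Gamma(z'),$$
so $s_i\le z'_i\le\varphi(r')$. In both cases $s_i\le\psi(r)-\delta$. Theorem 5.1 now applies.

(ii) Let $D$ bound the degrees. For some $m$, there are arbitrarily long simple paths containing no ball of radius $m$. Removing a fixed finite set from a sufficiently long path leaves a long subpath. We can therefore choose such paths $\Pi_1,\Pi_2,\dots$, with $\#\Pi_k\ge k$, that are pairwise disjoint and not joined by edges. Their union $\Pi$ contains no ball of radius $m$ either. Let $o_k$ be the first vertex of $\Pi_k$, and put $\Pi^\circ=\Pi\setminus\{o_1,o_2,\dots\}$.

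Let $g$ vanish on $[0,1]$, equal $2\cdot8^k$ on $[2\cdot8^k,8^{k+1}]$ for each $k\ge0$, and interpolate linearly in between. Put $\theta(t)=\min\{1,\max\{0,t-1\}\}$. Define
$$A_i(s)=g\Big(\min_{j\in I_i\cap\Pi}s_j\Big)\prod_{j\in I_i\setminus\Pi}\theta(s_j)\qquad(i\in\Pi^\circ),$$
let $A_i=0$ for all other $i$, and set
$$\Gamma_i(s)=A_i(s)+\frac1{4D}\sum_{j\in I_i}\frac{s_j}{1+s_j}.$$
This is a continuous gain operator with $\gamma_{ij}=\mathrm{id}$ for $j\in I_i$. It satisfies (A1), (A4) and (A5). For $\Lambda=2\Gamma$ we have
$$\Lambda_i(s)\le2A_i(s)+\tfrac12\min\{1,\|s\|\},$$
and $A_i(s)=0$ as soon as $s_j\le1$ for one $j\in I_i$.

*Assumption (A3).* We have $\Lambda(t\mathbf 1)\le t\mathbf 1$ for $t\le1$ and for $t=8^k$. Hence $\|\Lambda^n(s)\|\le8\|s\|$. From time $1$ on, all components outside $\Pi$ are at most $1/2$. This bound propagates along one edge per step, so it holds everywhere from time $m+1$ on. Afterwards the norm is at least halved at each step. Thus $\Lambda$ is UGAS.

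*Assumption (A2).* Suppose that $s\le r\mathbf 1\oplus\Lambda(s)$. Let $t$ be the least number $8^k$, $k\ge0$, with $t\ge r$. Outside $\Pi^\circ$ we have $s_i\le t$. Induction along each path, using $2g(t)+1/2\le t$, gives $s\le t\mathbf 1$. If $r\ge1$, then $\|s\|\le8r$. If $r<1$, all $A_i(s)$ vanish, so $\|s\|\le\max\{r,\|s\|/2\}$ and $\|s\|\le r$. Thus $\Lambda$, and hence $\Gamma$, has the $\oplus$-MBI property.

*Failure of $(L_b)$.* Given a ceiling $b$, take $r=2$ and $R=2\cdot8^K>\max\{2,\|b(2)\|\}$. Fix any $n$. The vertex $o_k$ belongs to at most $1+D+\dots+D^n$ of the balls $B_i(n)$. For large $k$, there is therefore $i\in\Pi_k$ with $o_k\notin B_i(n)$.

Let $s$ equal $R$ on $\Pi_k$ and $2$ elsewhere. Then $s_j\le\max\{2,\Gamma_j(s)\}$ for every $j\ne o_k$, but $s_i=R>b_i(2)$. So $(L_b)$ fails for every ceiling. By Corollary 5.4, there is no path of decay. ∎

The operator in (ii) uses aggregation functions that are not subadditive. On a planar lattice, the same obstruction occurs for ordinary sums.

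**Proposition 5.9.** *There is a sum-type gain operator on $\mathbb Z_+^2$, with in-degree at most two and all gain slopes in $[1/20,5]$, such that:*

- *the operator $1.1\,\Gamma$ is UGAS and has the $\oplus$-MBI property with $\varphi(r)=2r$;*
- *each $\Gamma_r$ has exactly one fixed point;*
- *$\Gamma$ has no path of decay.*

*Proof.* For $i=(k,q)$, call $k(i)=k$ the row of $i$, and put $I_i=\{(k,q-1),(k-1,q)\}\cap\mathbb Z_+^2$. Define
$$h(y)=\min\{2,\,2\max\{0,y-3\}\},\qquad\gamma_{ij}(t)=2^{k(i)}h(2^{-k(j)}t)+t/20.$$
Let $\Lambda=1.1\,\Gamma$ and $y_j=2^{-k(j)}s_j$. Call $j$ *active* if $y_j>3$. Only active neighbors contribute to the terms involving $h$. The linear terms contribute at most $0.11\|s\|$ to $\Lambda_i(s)$.

At $s=3\cdot2^K\mathbf 1$, no row $k\ge K$ is active. The terms involving $h$ contribute at most $4.4\cdot2^{K-1}$ in rows below $K$, at most $2.2\cdot2^K$ in row $K$, and nothing in higher rows. Thus $\Lambda(s)\le s$. The same inequality holds at $t\mathbf 1$ for $t\le3$. Hence for every $r>0$ there is $t\in[r,2r]$ with $\Lambda(t\mathbf 1)\le t\mathbf 1$.

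It follows that $\|\Lambda^n(s)\|\le2\|s\|$. Induction on $k+q$ shows that $s\le r\mathbf 1\oplus\Lambda(s)$ implies $s\le t\mathbf 1$, which is $\oplus$-MBI. The same induction shows that the equation $s=\Gamma_r(s)$ has exactly one solution, bounded by $t\mathbf 1$.

For attractivity, start at $3\cdot2^K\mathbf 1$. Rows $k\ge K$ are never active. In the scaled coordinates, one step of $\Lambda$ satisfies
$$y_i^+\le1.1\sum_{j\in I_i}h(y_j)+\|y\|/10\le4.4+\|y\|/10.$$
So $\|y\|\le5$ from some time on. From then on, a vertex with at most one active neighbor has $y_i^+\le2.7$. Row $0$ becomes permanently inactive after one further step, row $1$ after two, and so on. After $K$ such steps no vertex is active, and $\|s\|$ then contracts by the factor $0.11$ at each step. Thus $\Lambda$ is UGAS.

Finally, let $s_{(k,q)}=4\cdot2^k$ for $k\le K$, and let $s$ vanish in higher rows. Then $s_j\le\max\{4,\Gamma_j(s)\}$ at every $j=(k,q)$ with $q\ge1$. For $i=(K,n+1)$, this includes the whole ball $B_i(n)$, while $s_i=4\cdot2^K$. Since $K$ and $n$ are arbitrary, $(L_b)$ fails at $r=4$ for every ceiling. The operator is regular, so Corollary 5.4 applies. ∎

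The uniform no-joint-increase conditions of [4] are derived there from $\oplus$-MBI and global attractivity. Proposition 5.9 therefore shows that they do not imply the existence of a path of strict decay, even when imposed on an enlarged operator.

## Conclusions

For continuous monotone operators that fix the origin, finite quotients decide whether an $\Omega$-path exists and which componentwise upper bounds it can satisfy. For gain operators with bounded in-degree, tests on graph balls give the same information. The partition or radius may depend on the range of levels, so the criterion is a family of finite-dimensional tests rather than a single one.

For regular, globally attractive operators, a continuous selection of fixed points exists exactly when these fixed points are unique and globally attracting. Among graphs with bounded in- and out-degrees, (A1)–(A5) alone guarantee a path of decay exactly on the thin ones. This classification allows all aggregation functions admitted in [6]. We have not determined the corresponding class of graphs for sum-type operators alone.
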